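# Model Averaging Cannot Take an Extra Step: Lower Bounds and Optimal Local Methods for Distributed Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local methods for distributed saddle point problems, in which devices work on their own functions and a server averages the results. The guarantees of Beznosikov, Samokhin and Gasnikov for Extra Step Local SGD contain two heterogeneity terms, one of which does not vanish. We show that redesigning the local solver cannot make such methods competitive with centralized Extra Step. For every positive heterogeneity level, we construct three devices on which any number of adaptive local steps, followed by averaging, is exactly one descent-ascent step. Hence the iterates of averaging methods fail to converge on convex-concave problems. On strongly convex-strongly concave problems with condition number $\kappa$, these methods need $\Theta(\kappa^2\log(1/\varepsilon))$ rounds at high accuracy, against $O(\kappa\log(1/\varepsilon))$ for centralized Extra Step. For methods that query within the range of the original analysis, both heterogeneity terms are sharp.

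**Keywords:** distributed optimization; saddle point problems; lower and upper bounds; local methods; data heterogeneity

## 1. Introduction

Consider the saddle point problem (SPP)

$$
\min_{x\in\mathbb R^{n_x}}\max_{y\in\mathbb R^{n_y}} f(x,y):=\frac1M\sum_{m=1}^M f_m(x,y), \tag{1}
$$

where device $m$ holds $f_m$. In the basic federated scheme, the server broadcasts a point, each device improves it locally, and the server averages the results.

The natural local solver is descent-ascent. On a single machine it diverges on bilinear problems. On $L$-smooth, $\mu$-strongly convex-strongly concave problems it needs $\kappa^2\log(1/\varepsilon)$ steps, where $\kappa=L/\mu$. The Extra Step method [16] repairs both defects. For this reason Beznosikov, Samokhin and Gasnikov [1] used it as the local solver in their Extra Step Local SGD.

Suppose that the local operators differ from their mean by at most $D$, and that the solution is within distance $R$ of the start. After $K$ rounds with $H$ local steps each, the bounds of [1, Theorem 5.1] contain the terms

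$$
\frac{L^2D^2}{\mu^4K^2}\quad\text{(squared distance)},\qquad HLDR\quad\text{(squared residual, Minty case)}. \tag{2}
$$

Here $R$ stands in for their bound on the iterates. Both terms remain when the oracle is exact and $H=1$. The centralized method of [1] has neither. We ask whether a better analysis, a stepsize schedule, or another local solver can remove them.

### 1.1. Our contributions

- **Local work can be made exactly useless.** We consider all methods that run a common first-order solver locally and then average (Definition 2.1). The number of local steps is unlimited. Stepsizes may be adaptive, random, negative or arbitrarily large. On our problems, every round of every such method is one descent-ascent step for $f$.

- **Lower bounds without stepsize restrictions.** On a convex-concave problem, the residual of all iterates stays of order at least $D$. In the strongly convex-strongly concave case, squared distance $\varepsilon\ll D^2/L^2$ requires $\Omega(\kappa^2\log(D^2/(L^2\varepsilon)))$ rounds. The latter bound allows any output rule, including ergodic averaging and extrapolation.

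- **Sharpness of the known terms.** The *reach* of a method measures how far its local queries travel. With the stepsizes $\gamma\le1/(21HL)$ of [1], the reach is at most $1/L$. For all methods of this reach, we prove that both terms in (2), the second with $H=1$, are unavoidable. The same holds for the term $\sqrt{LDR^3/K}$ in the gap bound of the follow-up paper [2].

- **Matching algorithms.** We give upper bounds that match in the regimes of Table 1. Longer reach does help on convex-concave problems: it lowers the squared residual from $LDR$ to $D^2$, up to logarithms, in logarithmically many rounds.

| | **lower** | **upper** |
|---|---|---|
| *reach $1/L$* | | |
| `sc`, $K\ge\kappa$ | $\frac{L^2D^2}{\mu^4K^2}e^{-CK/\kappa^2}$ | $\frac{L^2D^2}{\mu^4K^2}e^{-cK/\kappa^2}$ |
| `c`, gap | $\sqrt{LDR^3/K}$ | $\sqrt{LDR^3/K}+LR^2/K$ |
| `c` or `nc`, residual | $LDR$ | $LDR+L^2R^2/K$ |
| *unlimited reach* | | |
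| `sc`, $K\ge\kappa^2$ | $\frac{D^2}{L^2}e^{-CK/\kappa^2}$ | $\frac{D^2}{L^2}e^{-cK/\kappa^2}$ |
| `c`, residual, $K\ge 2+\log_2\frac{LR}{D}$ | $D^2$ | $D^2\log^2(2LR/D)$ |

**Table 1.** Bounds for averaging methods, up to absolute constants. The `sc` rows give the squared distance to the solution for $R=D/\mu$. The other rows assume $D\le LR$. "Residual" means the squared operator norm at the best iterate. The cases `sc`, `c`, `nc` are defined in Section 2.

### 1.2. Related works

- **Local methods for SPPs.** Local descent-ascent is analyzed in [3, 4], local extragradient in [1, 2], and local inexact proximal steps in [5]. Control variates [6] reduce the effect of heterogeneity by storing vectors between rounds. They lie outside our class.

- **Lower bounds for local methods.** The bounds of [7, 8, 9, 10] treat Local SGD itself on minimization problems. The recent bound [11] covers a fixed positive spectral filter on quadratics. The closest nonconvergence result we know is due to Chae, Yun and Kim [12]. They give a quadratic finite sum on which several same-sample extragradient methods diverge for all stepsizes. Our result covers all local solvers at once, respects a uniform heterogeneity bound, and has sharp dependence on that bound.

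- **Lower bounds for general algorithms.** The bounds of [1], and those for stochastic variational inequalities with intermittent communication [13, 14], also apply to centralized Extra Step. They therefore cannot separate it from averaging.

- **Borrowed ideas.** That no real stepsize schedule makes descent-ascent converge on a rotation is classical; see [15]. Our geometry is modelled on fibrations of space by skew lines [17]. Representing an operator on the diagonal of an antisymmetric saddle function goes back to Krauss [18].

## 2. Settings and assumptions

Write $z=(x,y)$, $F_m=(\nabla_xf_m,-\nabla_yf_m)$ and $F=\frac1M\sum_mF_m$. We use the assumptions of [1, Section 5], with $L$ denoting the local smoothness constant.

**Assumption 1.** Every $F_m$ is $L$-Lipschitz.

**Assumption 2(sc).** $\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2$ for all $z,z'$, where $\mu>0$.

**Assumption 2(c).** The same inequality holds with $\mu=0$, and $F$ has a zero $z^*$.

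**Assumption 2(nc)** (Minty condition). There is a point $z^*$ with $\langle F(z),z-z^*\rangle\ge0$ for all $z$.

**Assumption 3.** $\|F_m(z)-F(z)\|\le D$ for all $m$ and $z$.

**Assumption 4.** The starting point satisfies $\|z^0-z^*\|\le R$.

Each version of Assumption 2 implies the next. As in [1], they concern only $f$, and not the individual $f_m$. Oracles are exact, so our lower bounds also hold under any bounded-variance assumption. All parameters are known to the method, and $D,R>0$.

The letters $c,C$ denote positive absolute constants that may change from line to line. In the convex-concave case we use

$$
\operatorname{gap}(x,y)=\sup_{\|(x',y')-z^0\|\le R}\,[f(x,y')-f(x',y)].
$$

**Definition 2.1.** An *averaging procedure* $\mathtt{AP}(K,\tau)$ performs rounds $k=0,\dots,K-1$ as follows.

- **Local computation.** Device $m$ starts from $q_{m,0}=z^k$ and computes
$$
g_{m,j}=F_m(q_{m,j}),\qquad q_{m,j+1}=z^k+\sum_{i\le j}\alpha_{ji}\,g_{m,i}.
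$$
After finitely many queries it returns $z_m=z^k+\sum_i\beta_i g_{m,i}$. One rule, common to all devices, determines the real coefficients and the stopping time. The rule may use shared randomness, everything observed by any device in earlier rounds, and the inner products $\langle g_{m,i},g_{m,i'}\rangle$ available to the device so far.

- **Communication.** The server sets
$$
z^{k+1}=z^k+s_k\Big(\frac1M\sum_m z_m-z^k\Big),
$$
where $s_k\in\mathbb R$ may depend on everything observed so far.

- **Output.** The output $\hat z$ is any function of the randomness and of all queries and answers.

The *reach* $\tau\in(0,\infty]$ constrains only the queries:

$$
\|q_{m,j}-z^k\|\le\tau\|F_m(z^k)\|.
$$

For $\tau=\infty$ there is no constraint.

The class contains Extra Step Local SGD and local descent-ascent with a common stepsize for $x$ and $y$, under any stepsize and communication schedules. It also contains local optimistic, anchored and inexact proximal solvers that restart each round.

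Extra Step Local SGD with $\gamma H\le1/(2L)$ has reach $1/L$. Indeed, each query differs from $z^k$ by $\gamma$ times a sum of at most $H$ earlier answers. By induction, these answers have norm at most $2\|F_m(z^k)\|$.

Centralized Extra Step is not an averaging procedure. It evaluates the operator at the broadcast point but moves from a stored one.

## 3. Lower bounds

All problems in this section have $M=3$ and $x,y\in\mathbb R^9$. Replicating the devices gives any $M$ divisible by three. On each problem, every round has the form

$$
z^{k+1}=z^k-\eta_kF(z^k),\qquad \eta_k\in\mathbb R. \tag{3}
$$

The idea is as follows. Let the global operator be a planar rotation $u\mapsto\omega Ju$, where $J$ is the rotation by $90^\circ$. Give a device an additional component of size $D$ in a new coordinate. Its first steps from different points $u$ then follow the lines

$$
t\mapsto(u+t\omega Ju,\;tD),
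$$

which are pairwise skew. So we can make the local operator parallel to each line *along that line*. The device never leaves its line and never sees the rotation. The additional components cancel in the average.

At radius $r$ and reach $\tau$, this modification has size $\omega r\min\{1,\tau\omega\}$, which must not exceed $D$. Appendix B turns this picture into smooth saddle functions on the whole space.

### 3.1. Strongly convex-strongly concave case

**Theorem 3.1.** *There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $K\ge1$ and $\tau\in[1/L,\infty]$. For every $\mathtt{AP}(K,\tau)$, there is a problem satisfying Assumptions 1, 2(sc), 3 and 4 on which*

$$
\mathbb E\|\hat z-z^*\|^2\ge c\min\left\{R^2,\ \frac{D^2}{\mu^2K}+\frac{D^2}{\tau^2\mu^4K^2}\right\}\exp\left(-\frac{CK}{\kappa^2}\right).
$$

*There is also such a problem on which, for all $k\le K$,*

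$$
\|F(z^k)\|^2\ge c\min\{L^2R^2,D^2\}\exp(-Ck/\kappa^2).
$$

### 3.2. Convex-concave and non-convex-non-concave cases

**Theorem 3.2.** *Let $\tau\in[1/L,\infty]$ and*

$$
\Gamma^2=\min\{L^2R^2,\ D^2+DR/\tau\}.
$$

*Among problems satisfying Assumptions 1, 2(c), 3 and 4:*

- *there is a single problem on which every averaging procedure of reach $\tau$ has $\|F(z^k)\|\ge c\Gamma$ for all $k\ge0$;*
- *for every $\mathtt{AP}(K,\tau)$ with $K\ge1$, there is a problem on which $\mathbb E\operatorname{gap}(\hat z)\ge c\,\Gamma R/\sqrt K$.*

If $\tau=1/L$ and $D\le LR$, then $\Gamma^2\ge LDR$. Thus the nonvanishing term in the Minty bounds of [1, Theorem 5.1] and [2, Theorem 4.1] is necessary, even for convex-concave $f$ and exact oracles. Remark B.4 verifies the bounded-iterates hypothesis of [1] on this example.

## 4. Optimal algorithms

We use three kinds of rounds, all with $s_k=1$. Starting from the broadcast point $z$:

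- In $\mathtt{DA}(\gamma)$, device $m$ returns $z-\gamma F_m(z)$.
- In $\mathtt{ES}(\gamma)$, it returns $z-\gamma F_m(z-\gamma F_m(z))$.
- In $\mathtt{Prox}(t)$, it runs the iteration of Lemma A.3 on $q\mapsto F_m(q)+(q-z)/t$.

### 4.1. Reach $1/L$

**Algorithm 1** (strongly convex-strongly concave case). Put $N=\lfloor K/3\rfloor$.

1. Run $N$ rounds of $\mathtt{ES}(1/(4L))$.
2. Run $\mathtt{ES}\big(4/(\mu(j+16\kappa))\big)$ for $j=0,\dots,N-1$.
3. Use $\mathtt{DA}(\mu/L^2)$ in the remaining rounds.

**Theorem 4.1.** *Let Assumptions 1, 3 and 4 hold.*

- *Under Assumption 2(sc), either Algorithm 1 or $K$ rounds of $\mathtt{DA}(\mu/L^2)$, chosen according to the parameters, gives*
$$
\|z^K-z^*\|^2\le C\min\left\{R^2,\ R^2e^{-cK/\kappa}+\frac{L^2D^2}{\mu^4K^2}\right\}e^{-cK/\kappa^2}.
$$

*For the other two cases, run $\mathtt{ES}(\gamma)$ with $\gamma^2=\min\{1/(16L^2),\,R/(KLD)\}$.*

- *Under Assumption 2(c), the output $\hat z=\frac1K\sum_{k<K}(z^k-\gamma F(z^k))$ satisfies*
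$$
\operatorname{gap}(\hat z)\le C\left(LR^2/K+\sqrt{LDR^3/K}\right).
$$

- *Under Assumption 2(nc),*
$$
\frac1K\sum_{k<K}\|F(z^k)\|^2\le C\left(L^2R^2/K+LDR\right).
$$

The heterogeneity terms here are those of [1, 2], without logarithms. Switching from local steps to exact gradient steps is the idea of FedChain [19]. We include short proofs to make the comparison with Section 3 precise.

### 4.2. Unlimited reach

**Algorithm 2** (convex-concave case, $D\le LR$). Put $N=\lceil\log_2(LR/D)\rceil$. Run $\mathtt{Prox}(2^{-k}R/D)$ for $k=0,\dots,N$.

**Theorem 4.2.** *Let Assumptions 1, 3 and 4 hold.*

- *Under Assumption 2(c), with $D\le LR$, Algorithm 2 gives*
$$
\|F(z^{N+1})\|\le(6N+4)D.
$$

- *Under Assumption 2(sc), for every $R$, some $\mathtt{AP}(K,\infty)$ gives*
$$
\|z^K-z^*\|^2\le C\frac{D^2}{\mu^2}\min\left\{1,\frac{\kappa^2}{K^2}\right\}e^{-cK/\kappa^2}.
$$

**Corollary 4.3.** *Let $\kappa\ge\kappa_0$. The optimal number of rounds in which an averaging procedure guarantees $\mathbb E\|\hat z-z^*\|^2\le\varepsilon$ is:*

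- *$\Theta\big(\kappa^2\log(D^2/(L^2\varepsilon))\big)$ for unlimited reach, if $R\ge D/L$ and $\varepsilon\le cD^2/L^2$;*
- *$\Theta\big(LD/(\mu^2\sqrt\varepsilon)\big)$ for reach $1/L$, if $R=D/\mu$ and $D^2/L^2\le\varepsilon\le cD^2/\mu^2$.*

**Discussions.**

- For unlimited reach, the residual has a threshold near $D$. Logarithmically many rounds reach $D$ up to a logarithmic factor. Going below $cD$ takes $\Omega(\kappa^2)$ rounds, and the iterates may never get there when $\mu=0$. Any zero of a single $F_m$ already has residual at most $D$.

- Two restrictions in Definition 2.1 cannot be dropped. If the server may store one more vector, centralized Extra Step needs only $O(\kappa\log(1/\varepsilon))$ rounds. If $x$ and $y$ may use different coefficients, the schedules with negative steps of Shugart and Altschuler [15] attain the same rate.

- Some questions remain open. For unlimited reach and $K\ll\kappa^2$, our distance bounds do not match: they are $D^2/(\mu^2K)$ and $(D^2/\mu^2)\min\{1,\kappa^2/K^2\}$. For unlimited reach we also do not match the gap bound, or the logarithm in the residual bound. Finally, we use the freedom, granted in [1], to choose local functions that are not convex-concave. We make no claim about the smaller class in which each $f_m$ is convex-concave.

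# Supplementary Material

## A. General facts and technical lemmas

**Lemma A.1** (Whitney extension; [20, Chapter VI, Theorem 4]). *Let $X\subset\mathbb R^n$ be closed. Suppose $h:X\to\mathbb R$ and $g:X\to\mathbb R^n$ satisfy $|h|,\|g\|\le A$ and, for all $a,a'\in X$,*

$$
\|g(a)-g(a')\|\le A\|a-a'\|,\qquad |h(a)-h(a')-\langle g(a'),a-a'\rangle|\le A\|a-a'\|^2.
$$

*Then $h$ extends to a $C^1$ function on $\mathbb R^n$ with $\nabla h=g$ on $X$. Its gradient is bounded by $C_nA$ and is $C_nA$-Lipschitz, where $C_n$ depends only on $n$.*

For $p\in\mathbb R^9$, write $[p]=(p,p)\in\mathbb R^9\times\mathbb R^9$.

**Lemma A.2.** *Let $S\subset\mathbb R^9$, and let $E:S\to\mathbb R^9$ be $\ell$-Lipschitz with $\|E\|\le A$. There is a function $h(x,y)$ whose gradient is bounded by $CA$ and is $C\ell$-Lipschitz, such that*

$$
(\nabla_xh,-\nabla_yh)([p])=[E(p)]\qquad(p\in S).
$$

**Proof.** Extend $E$ to the closure of $S$. The rescaling $h(z)=(A^2/\ell)\tilde h(\ell z/A)$ reduces the claim to $A=\ell=1$. At each point $[p]$, prescribe the value $0$ and the gradient $(E(p),-E(p))$. This gradient is orthogonal to the diagonal, so the Taylor remainders in Lemma A.1 vanish. Apply that lemma with $n=18$. ∎

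**Lemma A.3.** *Let $\mathcal A$ be $a$-strongly monotone and $\ell$-Lipschitz, with zero $q^*$.*

1. *The map $I-(a/\ell^2)\mathcal A$ is a contraction with factor $1-a^2/(2\ell^2)$.*
2. *Suppose $\|\tilde{\mathcal A}-\mathcal A\|\le D$ everywhere. Then the iteration $q^{j+1}=q^j-(a/\ell^2)\tilde{\mathcal A}(q^j)$ achieves $\|q^j-q^*\|\le3D/a$ after a number of steps determined by $a,\ell,D$ and $\|\tilde{\mathcal A}(q^0)\|$.*

**Proof.** Expanding the square gives the contraction factor $\sqrt{1-a^2/\ell^2}\le1-a^2/(2\ell^2)$. Each inexact step adds an error of at most $aD/\ell^2$. Hence

$$
\|q^j-q^*\|\le\left(1-\frac{a^2}{2\ell^2}\right)^j\|q^0-q^*\|+\frac{2D}{a}.
$$

Finally, $\|q^0-q^*\|\le(\|\tilde{\mathcal A}(q^0)\|+D)/a$. ∎

## B. Proof of Theorems from Section 3

We first work in normalized units, with parameters $\nu\in[0,1]$ and $\delta\in(0,1]$. Constants never depend on these parameters. A point of $\mathbb R^9$ is written as

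$$
p=(p_u,p_w,p_v)=(u,w,v)\in\mathbb R^2\times\mathbb R^6\times\mathbb R.
$$

The rotation acts on $u$, the devices separate in $w$, and $v$ will hide the solution.

### B.1. The global function

Fix a smooth function $n(u)$ on $\mathbb R^2$ that is a nondecreasing function of $\|u\|$, equals $1/2$ for $\|u\|\le2$, and equals $\|u\|$ for $\|u\|\ge3$. Its first two derivatives are bounded, and

$$
\max\{1/2,\|u\|/6\}\le n(u)\le\max\{3,\|u\|\}.
$$

Define

$$
b(u,u')=\frac{\langle u,Ju'\rangle}{n(u)+n(u')},\qquad \phi(u)=\tfrac12(\|u\|-1)_+^2.
$$

Put $s=\|u\|+\|u'\|$ and $Q=n(u)+n(u')\ge\max\{1,s/6\}$. The second derivatives of $b$ are bounded by

$$
C\left(1/Q+s/Q^2+s^2/Q^3+s^2/Q^2\right)\le C.
$$

Fix an absolute constant $\Lambda\ge1$ with $\|\nabla^2b\|\le\Lambda/2$, and set

$$
\psi(p)=\frac\nu2\|p\|^2+\Lambda\phi(u)+\frac\Lambda2\|w\|^2,\qquad f(x,y)=\psi(x)-\psi(y)+b(x_u,y_u).
$$

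The function $f$ has a $C$-Lipschitz gradient. It is also $\nu$-strongly convex-strongly concave. Indeed, $b(\cdot,u')$ is linear on $\|u\|<2$, the function $\phi$ is convex, and $\nabla^2\phi\succeq I/2$ on $\|u\|\ge2$. Thus $\Lambda\phi+b(\cdot,u')$ is convex. Strong concavity in $y$ follows from $f(y,x)=-f(x,y)$.

Let $\Pi$ be the projection onto the unit disc, and put $\lambda=\nu+\Lambda$. Since $\langle u,Ju\rangle=0$, differentiation on the diagonal gives

$$
F([p])=[(G(u),\lambda w,\nu v)], \tag{4}
$$

where

$$
G(u)=\lambda u+B(u),\qquad B(u)=-\Lambda\Pi(u)+\frac{Ju}{2n(u)}.
$$

The map $G$ has an absolute Lipschitz constant $\ell$, and $G(0)=0$. The map $B$ is bounded and satisfies

$$
\|B(u)-B(u')\|\le\frac{C\|u-u'\|}{1+\max\{\|u\|,\|u'\|\}}. \tag{5}
$$

To check (5), consider three cases.

- If both norms are at most $6$, use that $B$ is Lipschitz.
- If both are at least $3$, use that $B(u)$ is then a fixed linear function of $u/\|u\|$.
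- Otherwise $\|u-u'\|$ is at least half the larger norm, and boundedness of $B$ suffices.

The next lemma limits the progress of one descent-ascent step of any length.

**Lemma B.1.** *Let $\rho=1/(6(\Lambda+2))$. For all $u\in\mathbb R^2$ and $t\in\mathbb R$,*

$$
\|u+tG(u)\|\ge\min\left\{\frac{\|u\|}{\sqrt{1+\nu^2}},\,\rho\right\},\qquad \|G(u)\|\ge\min\{\|u\|,1/6\}.
$$

**Proof.** For $u\ne0$, write $G(u)=\alpha u+\beta Ju$, where

$$
\alpha=\nu+\Lambda(1-1/\|u\|)_+,\qquad \beta=1/(2n(u)).
$$

The line $u+\mathbb RG(u)$ lies at distance $\beta\|u\|/\sqrt{\alpha^2+\beta^2}$ from the origin. Also $\|G(u)\|\ge\beta\|u\|$.

If $\|u\|\le1$, then $\alpha=\nu$ and $\beta=1$. If $\|u\|\ge1$, then $\beta\|u\|\ge1/6$ and $\alpha+\beta\le\Lambda+2$. Both claims follow. ∎

### B.2. The local functions

Let $a_1,a_2,a_3\in\mathbb R^2$ be unit vectors with sum zero, so that $\langle a_m,a_j\rangle=-1/2$ for $m\ne j$. Identify $\mathbb R^6$ with $\mathbb R^2\otimes\mathbb R^3$. Define

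$$
W_m(u)=\delta\,a_m\otimes(1,B(u)),\qquad V_m(u)=(G(u),W_m(u),0),
$$

$$
P_m(u,t)=(u,0,0)+tV_m(u).
$$

Let $I_\delta=[-\delta,\delta]$ for $\delta<1$, and let $I_1=\mathbb R$.

The direction of $W_m(u)$ records $B(u)$. This keeps the prescribed operator Lipschitz even where many lines come close together.

**Lemma B.2.** *There are functions $h_1,h_2,h_3$ with sum zero, whose gradients are bounded by $C\delta$ and are $C/\delta$-Lipschitz, with the following property. The operators of $f_m=f+h_m$ satisfy*

$$
F_m([P_m(u,t)])=(1+\lambda t)[V_m(u)]\qquad(u\in\mathbb R^2,\ t\in I_\delta). \tag{6}
$$

**Proof.** Let $S_m=\{P_m(u,t):u\in\mathbb R^2,\ t\in I_\delta\}$, and let $S=S_1\cup S_2\cup S_3$.

*Step 1: $B(u)$ is a Lipschitz function of the point $P_m(u,t)$.* Put

$$
\epsilon=\|P_m(u_1,t_1)-P_m(u_2,t_2)\|.
$$

The $w$-components give

$$
|t_1-t_2|\le\epsilon/\delta,\qquad \|t_1B(u_1)-t_2B(u_2)\|\le\epsilon/\delta.
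$$

Since $B$ is bounded, it follows that $|t_1|\,\|B(u_1)-B(u_2)\|\le C\epsilon/\delta$. We claim that

$$
\|B(u_1)-B(u_2)\|\le C\epsilon/\delta. \tag{7}
$$

This is immediate if $|t_1|\ge1/(2\ell)$. Otherwise, the $u$-components give

$$
\begin{aligned}
\tfrac12\|u_1-u_2\|&\le\|u_1+t_1G(u_1)-u_2-t_1G(u_2)\|\\
&\le\epsilon+|t_1-t_2|\,\|G(u_2)\|\le C(1+\|u_2\|)\,\epsilon/\delta.
\end{aligned}
$$

Now (5) yields (7).

*Step 2: the correction on one surface.* For $p=P_m(u,t)\in S_m$, set

$$
\Delta(p)=B(u)-B(p_u),\qquad d(p)=\big(\Delta(p),\ \delta a_m\otimes(0,\Delta(p)),\ 0\big).
$$

By (7), the map $d$ is well defined and $C/\delta$-Lipschitz on $S_m$.

We have $p_u-u=tG(u)$ and $\|G(u)\|\le\ell\|u\|$. So (5) and the boundedness of $B$ give $\|d(p)\|\le C\min\{1,|t|\}$. Since $t\in I_\delta$ and $\|p_w\|\ge\delta|t|$, we obtain

$$
\|d(p)\|\le C\delta,\qquad \|d(p)\|\le C\|p_w\|/\delta. \tag{8}
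$$

*Step 3: joining the three surfaces.* Let $p\in S_j$ and $p'\in S_l$ with $j\ne l$. Then $|\langle p_w,p'_w\rangle|\le\frac12\|p_w\|\|p'_w\|$, and therefore

$$
\|p-p'\|\ge\tfrac12(\|p_w\|+\|p'_w\|). \tag{9}
$$

In particular, distinct surfaces meet only at $w=0$, where $d=0$.

Define $d_m$ on $S$ to equal $d$ on $S_m$ and $-d/2$ on the other two surfaces. Step 2, (8) and (9) show that $d_m$ is $C/\delta$-Lipschitz on all of $S$. Put

$$
E_m(p)=(0,W_m(p_u),0)+d_m(p).
$$

These maps are bounded by $C\delta$, are $C/\delta$-Lipschitz, and sum to zero on $S$.

*Step 4: passing to saddle functions.* Apply Lemma A.2 to $E_1$ and $E_2$ to obtain $h_1$ and $h_2$. Set $h_3=-h_1-h_2$. Then each $h_m$ contributes $[E_m(p)]$ to the operator at $[p]$, for $p\in S$.

At $p=P_m(u,t)$ we have $E_m(p)=(B(u)-B(p_u),W_m(u),0)$. Adding (4) gives

$$
\begin{aligned}
F_m([p])&=[(\lambda p_u+B(u),\ \lambda tW_m(u)+W_m(u),\ 0)]\\
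&=(1+\lambda t)[V_m(u)],
\end{aligned}
$$

because $\lambda p_u+B(u)=(1+\lambda t)G(u)$. ∎

### B.3. Running an averaging procedure

To handle arbitrary output rules, we move the solution inside a region that no query visits.

Fix a smooth function $\zeta$ on $\mathbb R^3$ that is supported in the open unit ball and equals $1$ on the ball of radius $1/2$. Choose an absolute $c_0\in(0,1/4]$ such that

$$
\chi(u,v)=c_0v\,\zeta(u,v)
$$

satisfies $\|\nabla^2\chi\|\le1/2$. Put $\theta_k=\rho(1+\nu^2)^{-k/2}$ and $\theta=\theta_K$.

Define $f^\pm$ by replacing $\psi$ in $f$ with

$$
\psi^\pm(p)=\psi(p)\pm\nu\theta^2\chi(u/\theta,v/\theta),
$$

and let $f_m^\pm=f^\pm+h_m$. These functions have the following properties.

- The function $f^\pm$ is $\nu/2$-strongly convex-strongly concave.
- Its operator vanishes at $z^\pm=[(0,0,\mp c_0\theta)]$.
- We have $F_m^\pm([p])=F_m([p])$ whenever $\|p_u\|\ge\theta$.
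- For an absolute $C_0\ge\Lambda+1$, the operators $F_m^\pm$ are $C_0/\delta$-Lipschitz and $\|F_m^\pm-F^\pm\|\le C_0\delta$.

Start at $z^0=[(u^0,0,0)]$ with $\|u^0\|=\rho$. Then $\|z^0-z^\pm\|\le1$. Any other starting point is handled by translation.

**Lemma B.3.** *Let*

$$
\tau\in[1/L,\infty],\qquad 0<\omega\le L/C_0,\qquad \nu\in[0,1],
$$

*and put*

$$
\delta=\min\{1,C_0\tau\omega\},\qquad r=\min\left\{R,\frac{D}{C_0\omega\delta}\right\}.
$$

*The two problems with local functions $\omega r^2f_m^\pm(z/r)$, started at $rz^0$, satisfy Assumptions 1, 3 and 4. They are $\omega\nu/2$-strongly convex-strongly concave. For every $\mathtt{AP}(K,\tau)$:*

1. *On both problems, every round has the form (3), and $\|F(z^k)\|\ge\rho\omega r\,e^{-\nu^2k/2}$ for $k\le K$.*
2. *If $\nu>0$, then on at least one of them $\mathbb E\|\hat z-z^*\|^2\ge cr^2e^{-\nu^2K}$.*

*For $\nu=0$, the two problems coincide and do not depend on $K$.*

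**Proof.** After scaling, the local Lipschitz constant is at most

$$
C_0\omega/\delta=\max\{C_0\omega,1/\tau\}\le L.
$$

The heterogeneity is at most $C_0\omega r\delta\le D$, and the initial distance is at most $r\le R$.

Return to normalized units, where the procedure has reach $\omega\tau$. By the choice of $\delta$, every real $t$ with $|t|\le\omega\tau$ belongs to $I_\delta$.

Fix the shared randomness. We prove by induction that the histories on the two problems coincide, and that

$$
z^k=[(u^k,0,0)],\qquad \|u^k\|\ge\theta_k. \tag{10}
$$

Suppose this holds at some $k<K$. By Lemma B.1, every point of the line $u^k+\mathbb RG(u^k)$ has norm at least $\theta_{k+1}\ge\theta$. Hence (6) holds for both $F_m^+$ and $F_m^-$ with $u=u^k$.

The first answer of device $m$ is $[V_m(u^k)]$. It is nonzero, and its norm does not depend on $m$.

Suppose the answers so far are $(1+\lambda t_i)[V_m(u^k)]$, with numbers $t_i$ common to all devices and both problems. Then all devices see the same inner products and choose the same coefficients. Their next queries are therefore $[P_m(u^k,t)]$ with a common $t$. The reach condition gives $t\in I_\delta$, so by (6) the next answers have the same form.

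It follows that the devices stop together and return $[P_m(u^k,t)]$ for a common real $t$. This last $t$ need not belong to $I_\delta$. Since $\sum_mW_m=0$, the server obtains

$$
z^{k+1}=[(u^k+s_kt\,G(u^k),0,0)].
$$

By (4), this is a step of the form (3). Lemma B.1 now gives (10) for $k+1$.

The same lemma yields

$$
\|F^\pm(z^k)\|\ge\|G(u^k)\|\ge\theta_k\ge\rho e^{-\nu^2k/2}.
$$

Finally, the output is identical on the two problems, so

$$
\tfrac12\mathbb E\|\hat z-z^+\|^2+\tfrac12\mathbb E\|\hat z-z^-\|^2\ge\tfrac14\|z^+-z^-\|^2=2c_0^2\theta^2\ge ce^{-\nu^2K}.
$$

Rescaling completes the proof. ∎

### B.4. Proof of Theorem 3.1

Take $\kappa_0=2C_0$. In Lemma B.3, choose

$$
\omega=\min\{2\mu\sqrt K,\ L/C_0\},\qquad \nu=2\mu/\omega.
$$

Then $\nu\le1$, the problems are $\mu$-strongly convex-strongly concave, and

$$
\nu^2K\le1+4C_0^2K/\kappa^2.
$$

Since $\omega\le2\mu\sqrt K$,

$$
r=\min\left\{R,\max\left\{\frac{D}{C_0\omega},\frac{D}{C_0^2\tau\omega^2}\right\}\right\}\ge c\min\left\{R,\ \frac{D}{\mu\sqrt K}+\frac{D}{\tau\mu^2K}\right\}.
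$$

Part 2 of the lemma gives the distance bound.

For the residual bound, choose $\omega=L/C_0$ and $\nu=2C_0/\kappa$. Then $r\ge\min\{R,D/L\}$, and part 1 applies. ∎

### B.5. Proof of Theorem 3.2

Choose

$$
\omega=\frac1{C_0}\min\left\{L,\ \max\left\{\frac DR,\sqrt{\frac{D}{\tau R}}\right\}\right\}.
$$

We have

$$
C_0\omega\delta R=\min\{C_0\omega R,\ C_0^2\tau\omega^2R\}\le D.
$$

Thus $r=R$ in Lemma B.3, and $\omega R\ge c\Gamma$. Taking $\nu=0$ proves the first claim.

For the second, take $\nu=1/\sqrt K$. The point $z^*$ is admissible in the definition of the gap. Strong convexity-strong concavity therefore gives

$$
\operatorname{gap}(\hat z)\ge f(\hat x,y^*)-f(x^*,\hat y)\ge\frac{\omega\nu}{4}\|\hat z-z^*\|^2.
$$

Part 2 of Lemma B.3 yields $\mathbb E\operatorname{gap}(\hat z)\ge c\omega R^2/\sqrt K$. ∎

**Remark B.4.** Consider Extra Step Local SGD with $\gamma\le1/(4L)$ and reach at most $\tau$, on the problem with $\nu=0$. Its normalized stepsize $\gamma'=\gamma\omega$ satisfies $\gamma'\lambda\le1$. By (6), each local step multiplies $1+\lambda t$ by

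$$
1-\gamma'\lambda+(\gamma'\lambda)^2\in(0,1].
$$

So $t\in[-1/\lambda,0]$ throughout the round, and $u+tG(u)$ is a convex combination of $u$ and $-B(u)/\lambda$. In the original units, all averaged iterates therefore stay in a ball of radius $CR$, including those between communications. By Lemma B.1, they all satisfy the residual lower bound.

## C. Proof of Theorems from Section 4

### C.1. Proof of Theorem 4.1

Let $\gamma\le1/(4L)$, and consider the exact extra step from $z^k$:

$$
z'_k=z^k-\gamma F(z^k),\qquad z''_k=z^k-\gamma F(z'_k).
$$

Device $m$ extrapolates to a point within $\gamma D$ of $z'_k$. Hence a round of $\mathtt{ES}(\gamma)$ satisfies

$$
\|z^{k+1}-z''_k\|\le\gamma^2LD. \tag{11}
$$

Expand the square and use $\|F(z'_k)-F(z^k)\|\le\|F(z^k)\|/4$. For every $z$, this gives

$$
\|z''_k-z\|^2\le\|z^k-z\|^2-2\gamma\langle F(z'_k),z'_k-z\rangle-\tfrac{15}{16}\gamma^2\|F(z^k)\|^2. \tag{12}
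$$

Write $r_k=\|z^k-z^*\|$.

**Strongly convex-strongly concave problems.** In (12), take $z=z^*$ and use strong monotonicity together with

$$
\|z'_k-z^*\|^2\ge\tfrac12r_k^2-\gamma^2\|F(z^k)\|^2.
$$

Since $2\gamma\mu\le1/2$, we obtain $\|z''_k-z^*\|^2\le(1-\gamma\mu)r_k^2$. By (11),

$$
r_{k+1}\le(1-\gamma\mu/2)r_k+\gamma^2LD. \tag{13}
$$

Assume $K\ge3$. After the first phase of Algorithm 1,

$$
r_N\le Re^{-N/(8\kappa)}+D/(2\mu).
$$

Put $A=16\kappa\,(Re^{-N/(8\kappa)}+D/\mu)$, so that $A\ge16LD/\mu^2$. We claim that $r_{N+j}\le A/(j+16\kappa)$ during the second phase. This holds for $j=0$. With $s=j+16\kappa$, inequality (13) gives the induction step:

$$
r_{N+j+1}\le\left(1-\frac2s\right)\frac As+\frac A{s^2}\le\frac A{s+1}.
$$

Each $\mathtt{DA}$ round is an exact step for $F$. By Lemma A.3, it contracts the distance by the factor $1-1/(2\kappa^2)$. Therefore

$$
r_K\le\left(Re^{-N/(8\kappa)}+\frac{16LD}{\mu^2N}\right)e^{-N/(2\kappa^2)}.
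$$

Using only $\mathtt{DA}$ rounds gives $r_K\le Re^{-K/(2\kappa^2)}$, which also covers $K<3$. Taking the better bound proves the claim.

**Non-convex-non-concave problems.** By the Minty condition and (12), $\|z''_k-z^*\|\le r_k$. Since $K\gamma^2LD\le R$, inequality (11) gives $r_k\le2R$ for all $k\le K$. Consequently,

$$
\frac{15\gamma^2}{64R}\|F(z^k)\|^2\le r_k-\|z''_k-z^*\|\le r_k-r_{k+1}+\gamma^2LD.
$$

Summing over $k$ yields

$$
\frac1K\sum_{k<K}\|F(z^k)\|^2\le\frac{128R^2}{15\gamma^2K}.
$$

It remains to substitute $\gamma$.

**Convex-concave problems.** The bound $r_k\le2R$ still holds. If $\|z-z^0\|\le R$, then both $z^{k+1}$ and $z''_k$ are within $4R$ of $z$. By (11),

$$
\|z^{k+1}-z\|^2\le\|z''_k-z\|^2+8R\gamma^2LD.
$$

Summing (12) gives

$$
2\gamma\sum_{k<K}\langle F(z'_k),z'_k-z\rangle\le R^2+8RK\gamma^2LD\le9R^2.
$$

Convexity-concavity and Jensen's inequality now give $\operatorname{gap}(\hat z)\le9R^2/(2\gamma K)$. Substituting $\gamma$ finishes the proof. ∎

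### C.2. Proof of Theorem 4.2

**Convex-concave problems.** Let $\mathcal R_t=(I+tF)^{-1}$ and

$$
F_t=F\circ\mathcal R_t=(I-\mathcal R_t)/t.
$$

We use standard properties of the Yosida approximation of a continuous monotone operator [21, Chapter 23]. The map $F_t$ is $1/t$-Lipschitz, $\|F_t(z)\|\le\|F(z)\|$, and $F_t(z^*)=0$.

Put $t_k=2^{-k}R/D$ and $p_k=\mathcal R_{t_k}(z^k)$. Apply Lemma A.3 to

$$
\mathcal A(q)=F(q)+(q-z^k)/t_k,
$$

with $a=1/t_k$ and $\ell=L+1/t_k$, starting from $z^k$. The resulting local iteration satisfies Definition 2.1. Every device returns a point within $3t_kD$ of $p_k$, so

$$
\|z^{k+1}-p_k\|\le3t_kD.
$$

Initially, $\|F(p_0)\|=\|F_{t_0}(z^0)\|\le R/t_0=D$. For $k\ge1$,

$$
\begin{aligned}
\|F(p_k)\|=\|F_{t_k}(z^k)\|&\le\|F_{t_k}(p_{k-1})\|+\frac{3t_{k-1}D}{t_k}\\
&\le\|F(p_{k-1})\|+6D.
\end{aligned}
$$

Since $t_N\le1/L$, we conclude that

$$
\|F(z^{N+1})\|\le(6N+1)D+3Lt_ND\le(6N+4)D.
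$$

**Strongly convex-strongly concave problems.** In the first round, apply Lemma A.3 with $\mathcal A=F$ and $\tilde{\mathcal A}=F_m$. This gives $\|z^1-z^*\|\le3D/\mu$, which settles $K=1$.

For $K\ge2$, apply Theorem 4.1 to the remaining rounds with $R=3D/\mu$. The bound follows from $e^{-cK/\kappa}\le C\kappa^2/K^2$. ∎

### C.3. Proof of Corollary 4.3

For the first claim, use $\kappa^2/K\ge e^{-K/\kappa^2}$ in Theorem 3.1. This bounds the error from below by

$$
c\,(D^2/L^2)\,e^{-CK/\kappa^2}.
$$

For $K\ge\kappa^2$, Theorem 4.2 bounds it from above by $C(D^2/L^2)e^{-cK/\kappa^2}$. Solving for $K$ gives the claim.

For the second, take $R=D/\mu$ and $\tau=1/L$. When $K\le\kappa^2$, Theorem 3.1 gives an error of at least

$$
c\,(D^2/\mu^2)\min\{1,\kappa^2/K^2\}.
$$

Theorem 4.1 gives the matching upper bound for every $K$. Since $LD/(\mu^2\sqrt\varepsilon)\le\kappa^2$ in the stated range, solving for $K$ completes the proof. ∎
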